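# Query Complexity of Graduated Optimization with Exact Derivatives and without Centering

Claude

*Autonomous unpublished manuscript*

## Abstract

Graduated optimization minimizes a nonconvex loss by tracking the minimizer of a smoothed loss while the smoothing is removed. Hazan, Levy, and Shalev-Shwartz proved that it finds an $\epsilon$-global minimizer of a $\sigma$-nice function on $\mathbb R^d$ with $\tilde O(\epsilon^{-2})$ noisy gradients or $\tilde O(d^2\epsilon^{-4})$ noisy values. They asked whether second-order or other methods can be faster, and whether the definition of $\sigma$-niceness can be relaxed. In this paper, we answer both questions. Once $d$ is at least logarithmic in $1/\epsilon$, every randomized algorithm needs $\tilde\Omega(\epsilon^{-2})$ queries, even if each query returns all derivatives of the loss without noise. With noisy values, it needs $\Omega(d^2\epsilon^{-4})$ queries. Moreover, the centering condition in the definition can be dropped whenever the smoothed minimizers are unique, at a dimension-free cost of $\tilde O(\epsilon^{-3})$ gradients. When ties are allowed, a uniform version of centering has a sharp threshold between polynomial and exponential complexity.

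## 1 Introduction

A common approach to a loss $f$ with many local minima is to replace it with the local average $f_\delta(p)=\mathbb E[f(p+\delta u)]$, where $u$ is uniform on the unit ball. One minimizes $f_\delta$, decreases $\delta$, and restarts from the previous solution. This is graduated optimization (Blake and Zisserman, 1987).

Hazan et al. (2016) proved a polynomial-time global guarantee for it. They call $f$ *$\sigma$-nice* if $f_\delta$ is $\sigma$-strongly convex within distance $3\delta$ of its minimizer, and this minimizer moves by at most $\delta/2$ when $\delta$ is halved. The second condition is called *centering*. For an $L$-Lipschitz $\sigma$-nice function, their algorithm reaches precision $\epsilon$ with $\tilde O(\kappa^2)$ noisy gradients, where

$$\kappa:=\frac{L^2}{\sigma\epsilon}.$$

Meanwhile, $O(\kappa)$ gradients suffice when $f$ itself is strongly convex (Rakhlin et al., 2012). The extra factor $\kappa$ is spent on averaging out sampling noise, and much of that noise is introduced by the smoothing. One might therefore hope to remove it by using exact gradients or Hessians. Hazan et al. (2016) close by asking whether second-order or other methods improve the rate, in either the stochastic or the offline setting. They also ask whether their two conditions can be relaxed.

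**Contribution:** Our main result is that **exact derivatives of all orders do not improve the rate** beyond logarithmic factors ((3) in Table 1; Theorem 1). The zeroth-order rate is also optimal up to logarithmic factors, including its dependence on $d$ ((4); Theorem 2). We then show that **centering is unnecessary when the smoothed minimizers are unique** ((5); Theorem 3), and we locate the transition to exponential complexity when they need not be ((6); Theorem 4).

**Table 1:** Queries needed to find an $\epsilon$-global minimizer. The radius of strong convexity is $r\delta$, the centering distance is $c\delta$, $\bar r:=\min\{r,1\}$, and $s$ is the scale of the noisy values. Results (1) and (2) are Theorems 5.1 and 6.1 in the arXiv version of Hazan et al. (2016). Results (3) and (4) require at least logarithmic dimension.

| Result | Function class | Oracle | Number of queries |
|---|---|---|---|
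| (1) | $\sigma$-nice | Noisy gradient | $\tilde O(\kappa^2)$ |
| (2) | $\sigma$-nice | Noisy value | $\tilde O(d^2s^2\kappa^2/\epsilon^2)$ |
| (3) **[Ours]** | $\sigma$-nice | All derivatives, exact | $\Omega(\kappa^2/\log^4(d\kappa))$ |
| (4) **[Ours]** | $\sigma$-nice | Noisy value | $\Omega(d^2s^2\kappa^2/\epsilon^2)$ |
| (5) **[Ours]** | Unique minimizers, no centering | Noisy gradient | $\tilde O(\kappa^3/\bar r^4)$ |
| (6) **[Ours]** | Ties allowed, $c>2r$ | All derivatives, exact | $e^{\Omega(d)}$ |

**Related work:** Mobahi and Fisher (2015) bounded the error of Gaussian continuation, and Iwakiri et al. (2022) studied its convergence to stationary points. Chen et al. (2017) and Sato and Iiduka (2025) gave variants of $\sigma$-niceness, both of which keep a centering condition. The $O(1/\epsilon)$ bound of Chen et al. (2017) counts stages that each evaluate the integral $\nabla f_\delta$ exactly, so it does not conflict with Theorem 1. We know of no published lower bound that separates $\sigma$-nice from strongly convex functions.

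We use the local oracle model of Nemirovski and Yudin (1983). Hiding information in small high-dimensional perturbations is familiar from approximately convex optimization (Singer and Vondrák, 2015; Risteski and Li, 2016). The additional difficulty here is that strong convexity must hold at every smoothing scale. Theorem 2 uses an idea of Shamir (2013), which is to make distant queries no more informative than nearby ones. Following a solution path in short steps is classical (Allgower and Georg, 1990) and was combined with SGD by Gargiani et al. (2020).

## 2 Graduated optimization problem and its query complexity

### 2.1 Problem and oracles

Let $K\subset\mathbb R^d$ be compact and convex with diameter $D>0$, and let $f\colon\mathbb R^d\to\mathbb R$ be locally Lipschitz. We write $B(p;a)$ for the closed Euclidean ball of radius $a$ about $p$, and $X_\delta:=\operatorname{argmin}_{p\in K}f_\delta(p)$.

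**Assumption 2.1.** Let $\sigma,L,r,c>0$, $\bar r:=\min\{r,1\}$, and $K^+:=K+B(0;D/\bar r)$.

(A1) $f$ is $L$-Lipschitz on $K^+$.

(A2) For all $\delta>0$ and $p\in X_\delta$, the function $f_\delta$ is $\sigma$-strongly convex on $B(p;r\delta)$.

(A3) For all $\delta>0$ and $p\in X_\delta$, there is $q\in X_{\delta/2}$ with $\|p-q\|\le c\delta$.

A function is *$\sigma$-nice* if (A2) and (A3) hold with $(r,c)=(3,1/2)$. The conference version of Hazan et al. (2016) also allows the smoothing radius to be rescaled, which leaves the ratio $c/r=1/6$ unchanged.

**Problem 2.1.** Given $\epsilon>0$, use queries in $K^+$ to output $p\in K$ such that $f(p)-\min_Kf\le\epsilon$ with probability at least $1/2$.

Algorithms may be randomized and adaptive, and they know all the parameters. We count the worst-case number of queries to one of three oracles.

- The *noisy gradient oracle* returns a fresh random vector $G(p)$ with $\|G(p)\|\le L$ and $\mathbb E[G(p)]=\nabla f(p)$ for almost every $p$.
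- The *noisy value oracle* returns $f(p)$ plus independent $\mathcal N(0,s^2)$ noise.
- The *local oracle* returns the germ of $f$ at $p$, that is, all information shared by the functions that agree with $f$ near $p$. This includes the exact value and the exact derivatives of every order.

### 2.2 Short-step graduated optimization algorithm

Algorithm 1 has the same structure as the method of Hazan et al. (2016), but it does not halve $\delta$. It lowers $\delta$ by an amount proportional to $\delta^2$, while the number of samples per stage grows like $\delta^{-2}$.

**Algorithm 1** Short-step graduated optimization

**Require:** $p_0\in K$, precision $\epsilon\in(0,LD]$, failure probability $\gamma\in(0,1)$.

1. Set $\delta_0:=D/\bar r$, $\Delta_m:=\bar r\delta_m$, and $\delta_{m+1}:=\delta_m-\sigma\Delta_m^2/(300L)$. Let $M$ be the first index with $\delta_M\le\epsilon/(3L)$, and set $\lambda:=1+\log((M+1)/\gamma)$.
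2. For $m=0,\dots,M$:
   - Set $K_m:=K$ if $m=0$, and $K_m:=K\cap B(p_m;\Delta_m/2)$ otherwise.
   - Set $T_m:=\lceil2^{18}\lambda L^2/(\sigma\Delta_m)^2\rceil$, $\eta_m:=\Delta_m/(L\sqrt{T_m})$, and $q_0:=p_m$.
   - For $t=0,\dots,T_m-1$, draw $u_t$ uniformly from $B(0;1)$ and set $q_{t+1}:=\operatorname{Proj}_{K_m}\big(q_t-\eta_mG(q_t+\delta_mu_t)\big)$.
   - Set $p_{m+1}:=T_m^{-1}\sum_{t<T_m}q_t$.
3. Return $p_{M+1}$.

### 2.3 Lower bounds for $\sigma$-nice functions

In this subsection, $C_0$ is a sufficiently large absolute constant, and the domain satisfies

$$B(0;C_0\epsilon/L)\subset K,\qquad D\le L/(8\sigma).\tag{1}$$

The second condition is mild, since (A1) and (A2) already force $D\le2L/\sigma$ (Appendix B.2). The next two theorems are proven in Appendix A.

**Theorem 1 (Lower bound with exact derivatives of all orders).** *Suppose that (1) holds and $d\ge C_0\log\kappa$. Any algorithm that solves Problem 2.1 for all $C^\infty$ $\sigma$-nice functions satisfying (A1) makes at least*

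$$\frac{\kappa^2}{C_0\log^4(d\kappa)}$$

*queries to the local oracle.*

Theorem 1 covers Newton-type and tensor methods as well as gradient methods. Together with (1) in Table 1, it shows that the complexity is $\tilde\Theta(L^4/(\sigma^2\epsilon^2))$ in both the offline and the stochastic setting, where logarithms of $d$ and $\kappa$ are suppressed. The reason is that a fixed loss can carry its own sampling noise, in the form of ripples that disappear under smoothing.

**Theorem 2 (Lower bound with noisy values).** *Suppose that (1) holds and $d\ge C_0\log(\kappa+\kappa s/\epsilon)$. Any algorithm that solves Problem 2.1 for the same class makes at least*

$$\frac{d^2s^2L^4}{C_0\,\sigma^2\epsilon^4}$$

*queries to the noisy value oracle.*

Hazan et al. (2016) assume that the observed values are bounded. Our hard functions satisfy $|f|\le3LD$ on $K^+$, and the lower bound survives truncation of the noise at a logarithmic multiple of $s$ (Appendix A.4). For $s\ge LD$, Theorem 2 therefore matches their upper bound up to logarithmic factors.

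### 2.4 Convergence analysis with relaxed centering

#### 2.4.1 Unique minimizers and no centering

The next theorem, proven in Appendix B.2, does not use (A3).

**Theorem 3 ($\epsilon$-approximation without centering).** *Suppose that (A1) and (A2) hold and that $X_\delta$ is a singleton for every $\delta\in(0,D/\bar r]$. With probability at least $1-\gamma$, Algorithm 1 returns a point $p$ with $f(p)-\min_Kf\le\epsilon$. It makes*

$$O\Big(\frac{\kappa^3}{\bar r^4}\log\frac{4\kappa}{\bar r\gamma}\Big)$$

*queries to the noisy gradient oracle, in every dimension.*

Thus the minimizer may travel far outside its region of convexity while $\delta$ is halved. It is enough that the minimizer does not jump.

#### 2.4.2 Tied minimizers and the centering threshold

When ties are allowed, centering is what excludes jumps. We consider (A3) together with the following uniform version, which implies it.

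(A3′) $\|p-q\|\le c\delta$ whenever $p\in X_\delta$, $q\in X_{\delta'}$, and $\delta/2\le\delta'\le\delta$.

**Theorem 4 (Centering threshold).** *Fix $r,c>0$.*

*(i) Suppose that (A1) and (A2) hold. The conclusion of Theorem 3 holds under (A3′) with $c\le2r$. It also holds under (A3) with $c\le r$, provided that $X_\delta$ is a singleton for all sufficiently small $\delta$.*

*(ii) If $c>2r$, there are $\sigma,L,D,\epsilon,a_0>0$, depending only on $(r,c)$, such that the following holds for all large $d$ and $K=B(0;D/2)$. Solving Problem 2.1 requires $e^{a_0d}$ local queries on the class of $C^\infty$ functions that satisfy (A1), (A2), and (A3′) and have a singleton $X_\delta$ for all sufficiently small $\delta$.*

The proof is in Appendix B.3. Under (A3′), the threshold is exactly $c/r=2$. Under (A3) with uniqueness at small scales, it lies between $1$ and $2$, whereas the original analysis assumes $c/r=1/6$.

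## 3 Conclusion

We proved lower bounds that match both rates of graduated optimization on $\sigma$-nice functions up to logarithmic factors. The bound matching the gradient rate holds even with exact derivatives of all orders. We then showed that local strong convexity around a unique smoothed minimizer suffices for dimension-free polynomial complexity. Finally, we showed that the complexity becomes exponential once uniform centering is weak enough to permit a jump.

## References

- E. L. Allgower and K. Georg. *Numerical Continuation Methods: An Introduction.* Springer, 1990.
- T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.
- A. Blake and A. Zisserman. *Visual Reconstruction.* MIT Press, 1987.
- T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete Comput. Geom.*, 20, 1998.
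- L. Chen, S. Zhou, and Z. Zhang. Stochastic variance reduction gradient for a non-convex problem using graduated optimization. arXiv:1707.02727, 2017.
- A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.
- M. Gargiani, A. Zanelli, Q. Tran-Dinh, M. Diehl, and F. Hutter. Convergence analysis of homotopy-SGD for non-convex optimization. arXiv preprint, 2020.
- E. Hazan, K. Y. Levy, and S. Shalev-Shwartz. On graduated optimization for stochastic non-convex problems. *ICML*, 2016. arXiv:1503.03712.
- H. Iwakiri, Y. Wang, S. Ito, and A. Takeda. Single loop Gaussian homotopy method for non-convex optimization. *NeurIPS*, 2022.
- H. Mobahi and J. W. Fisher III. A theoretical analysis of optimization by Gaussian continuation. *AAAI*, 2015.
- A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
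- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.
- A. Rakhlin, O. Shamir, and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. *ICML*, 2012.
- A. Risteski and Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. *NIPS*, 2016.
- N. Sato and H. Iiduka. Explicit and implicit graduated optimization in deep neural networks. *AAAI*, 2025. arXiv:2412.11501.
- O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.
- Y. Singer and J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NIPS*, 2015.

## Appendix A. Proofs of Theorems 1 and 2

In this appendix, $u$ and $v$ are uniform on the unit ball and the unit sphere of $\mathbb R^d$, respectively. For any function $g$, we write $g_\delta(p):=\mathbb E[g(p+\delta u)]$. Derivatives are measured in operator norm, and $C$ is an absolute constant that may change from line to line. We use three standard facts.

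**(F1)** (Flaxman et al., 2005) If $g$ is continuous, then $g_\delta$ is $C^1$ and $\nabla g_\delta(p)=(d/\delta)\,\mathbb E[g(p+\delta v)v]$.

**(F2)** (Anderson, 1955) If $Z$ has an even log-concave density and $A$ is convex and symmetric about $0$, then $\mathbb P(p+Z\in A)\le\mathbb P(Z\in A)$ for all $p$. Convolutions of such densities are again even and log-concave (Prékopa, 1973).

**(F3)** For $m\le d-2$, any $m$ coordinates of $v$ have density

$$\frac{\Gamma(d/2)}{\pi^{m/2}\,\Gamma((d-m)/2)}\,(1-\|t\|^2)^{(d-m-2)/2}\qquad(\|t\|\le1),$$

and the prefactor is at most $(d/2\pi)^{m/2}$. The vector $u$ is distributed as $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{d+2}$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$.

The hard function has three parts. A shallow bowl $Q$ is centered at a hidden point $\theta$. A narrow well $N$ at $\theta$ forces the algorithm to locate $\theta$, although the well has almost no effect on coarse smoothings. A random ripple $W$ turns every exact local query into a noisy observation of $\theta$, and it also has almost no effect on coarse smoothings. Since $W$ is switched off near $\theta$, the function is convex there at fine scales.

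### A.1 Construction of the hard function

We need a partition of unity with little overlap. We obtain it from shifted grids, a standard device in computational geometry (e.g., Chan, 1998).

**Proposition A.1.** *For each $k\ge1$, there are $2k\cdot20^k$ smooth functions $\psi_a\colon\mathbb R^k\to[0,1]$, each $20$-periodic in every coordinate, with the following properties.*

*(i) $\sum_a\psi_a=1$, $\sum_a\psi_a^2\le1/k$, and $\sum_a\|\nabla\psi_a\|^2\le Ck$. All derivatives of order at most three are bounded by $(2k)^C$.*

*(ii) Every point has a neighborhood that meets at most $2k$ of the supports.*

*(iii) Each support lies in a translate of $([0,1]+20\mathbb Z)^k$.*

*Proof:* Take a smooth $[0,1]$-valued function that is supported in $[\frac1{8k},1-\frac1{8k}]$, equals $1$ on $[\frac1{4k},1-\frac1{4k}]$, and has $i$-th derivative bounded by $Ck^i$ for $i\le3$. Let $b$ be its $20$-periodic extension. For $a=(\ell,w)\in\{0,\dots,2k-1\}\times\{0,\dots,19\}^k$, put

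$$b_a(t):=\prod_{i=1}^kb\Big(t_i-w_i-\frac{\ell}{2k}\Big),\qquad S:=\sum_ab_a,\qquad\psi_a:=\frac{b_a}{S}.$$

Property (iii) is immediate. For fixed $\ell$, the supports are a positive distance apart, which gives (ii).

Fix $t$, and call coordinate $i$ *bad* for $\ell$ if $t_i-\ell/(2k)$ is at distance less than $1/(4k)$ from $\mathbb Z$. Each coordinate is bad for at most one $\ell$. At least $k$ values of $\ell$ therefore have no bad coordinate, and each of them contributes $1$ to $S(t)$. Hence $S\ge k$ and $\sum_a\psi_a^2\le\max_a\psi_a\le1/k$.

Moreover, $\partial_ib_{(\ell,w)}(t)=0$ unless $i$ is bad for $\ell$. For each $i$, at most one index $a$ therefore has $\partial_ib_a(t)\ne0$. Both $\sum_a\|\nabla b_a\|^2$ and $\|\nabla S\|^2$ are thus at most $Ck^3$. The remaining bounds follow from $\nabla\psi_a=(\nabla b_a-\psi_a\nabla S)/S$ and further differentiation. ∎

Let $C_1\ge1$ be the absolute constant fixed in Proposition A.2 below, and set

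$$\mu:=\frac{72}{\kappa},\quad n:=\Big\lfloor\frac d3\Big\rfloor,\quad k:=\Big\lceil C_1\log\frac d\mu\Big\rceil,\quad J:=\Big\lfloor\frac nk\Big\rfloor,\quad h:=\frac1{80\sqrt d},\quad\tau:=\frac1{C_1k^2}.$$

The constant $C_0$ is chosen last. Condition (1) gives $\kappa\ge16C_0$, and we have $d\ge C_0\log\kappa$. We may therefore assume that $d$ and $1/\mu$ exceed any given absolute constant, and that

$$k\le n,\qquad d\,2^{-d/3}\le\mu/100.\tag{2}$$

Write $p=(x,y,z)$, where $x\in\mathbb R^n$, $z=(z_1,\dots,z_J)\in(\mathbb R^k)^J$, and $y$ holds the remaining $d_y$ coordinates. Then $d/8\le Jk\le n$ and $d/3\le d_y\le d-2$. Draw independent vectors

$$\theta\sim\mathcal N\Big(0,\frac{500^2}{n}I_n\Big),\qquad\zeta_{j,a}\sim\mathcal N(0,\tau^2I_n),$$

and define

$$p_\theta:=(\theta,0,0),\qquad\zeta(z):=\frac1J\sum_{j,a}\psi_a(z_j/h)\,\zeta_{j,a}.$$

Let $\omega\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$, and equal to $0$ on $[4,\infty)$. Put

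$$\varphi(x):=\omega(\|x\|^2/\rho^2)\,x,\qquad\chi(x):=1-\omega(\|x-\theta\|^2/25^2).$$

Since $\|D^2\varphi\|\le C/\rho$, we can fix an absolute constant $\rho\ge1100$ with $\|D^2\varphi\|\le10^{-6}$. The functions $\varphi$ and $\chi$, and their first three derivatives, are then bounded by $C$. Let $\mathsf g$ be a smooth, even, log-concave density supported in $B(0;1/100)$. The hard function is $F:=Q+N+W$, where

$$
\begin{aligned}
Q(p)&:=\mu\|p\|^2-2\mu\langle\theta,\varphi(x)\rangle,\\
N&:=N^\circ*\mathsf g,\qquad N^\circ(p):=\max\big\{\|y\|,\ \min\{1,\|x-\theta\|/25\}\big\},\\
W(p)&:=-\chi(x)\,\langle\zeta(z),\varphi(x)\rangle.
\end{aligned}
$$

All three parts are $C^\infty$.

### A.2 Propositions

We first show that the ripple has a bounded gradient and almost vanishes under smoothing.

**Proposition A.2.** *If $C_1$ is large enough, then for every fixed $\theta$, the following bounds hold on all of $\mathbb R^d$ with probability at least $0.95$:*

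$$|W|\le\frac14,\qquad\|\nabla W\|\le1,\qquad\max\{\|\nabla W_\delta\|,\|\nabla^2W_\delta\|\}\le\frac{\mu}{100}\quad\text{for all }\delta\ge\frac14.\tag{3}$$

*Proof:* The constants $C$ below do not depend on $C_1$, because we use only $\tau\le1$ and $\log(d/\mu)\le k\le d/3$.

*Step 1: Each support has small mass.* Fix $p$ and $\delta\ge1/4$. Let $u_j$ be the block of $u$ corresponding to $z_j$, and put

$$\pi_{j,a}:=\mathbb P\big((z_j+\delta u_j)/h\in\operatorname{supp}\psi_a\big).$$

By (F3), the density of $\sqrt d\,u_j$ is at most $\prod_{i\le k}e^{-t_i^2/3}$. On the event above, each coordinate of $\sqrt d\,u_j$ lies in a fixed translate of $l\,([0,1]+20\mathbb Z)$, where $l:=1/(80\delta)\le1/20$.

The sum of a nonnegative unimodal function over a lattice of spacing $20l$ is at most its maximum plus $1/(20l)$ times its integral. The integral of $e^{-t^2/3}$ over such a translate is therefore at most $l+\sqrt{3\pi}/20<1/4$. Together with Proposition A.1(ii), this gives

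$$\pi_{j,a}\le4^{-k},\qquad\sum_a\pi_{j,a}\le2k.\tag{4}$$

*Step 2: Pointwise variances.* Let $e$ and $e'$ be unit vectors of the appropriate dimensions. The variables $\langle e',\zeta(z)\rangle$, $\langle e',\partial_e\zeta(z)\rangle$, $\partial_eW_\delta(p)$, and $\partial_e^2W_\delta(p)$ are centered Gaussians. By Proposition A.1(i), the first two have variances at most

$$\frac{\tau^2}{Jk}\le\frac{8\tau^2}{d}\qquad\text{and}\qquad\frac{C\tau^2k}{J^2h^2}\le\frac{C\tau^2k^3}{d}.$$

In the last two, the coefficient of $\zeta_{j,a}$ is the expectation of a vector that has norm at most $d^C$ and vanishes outside an event of probability $\pi_{j,a}$. By (4), their variances are at most $d^C\sum_{j,a}\pi_{j,a}^2\le d^C4^{-k}$.

*Step 3: Uniform bounds.* There are at most $d\cdot20^d$ vectors $\zeta_{j,a}$. Each has norm greater than $d$ with probability at most $e^{-(d-\sqrt n)^2/2}$. Hence, with probability at least $0.99$, they all have norm at most $d$. On this event, Proposition A.1 bounds all derivatives of $\zeta$ and $W$ of order at most three by $d^C$.

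Restrict $\delta$ to $[1/4,100d/\mu]$ for now. The function $W_\delta$ does not depend on $y$, is periodic in $z$, and vanishes for $\|x\|>2\rho+\delta$. The function $\zeta$ is also periodic. For $H:=(d/\mu)^C$ with $C$ large enough, each of the four Gaussian families is therefore indexed by a subset of $[-H,H]^{3d}$. On the event above, each is $H$-Lipschitz in its index.

Each index set has an $H^{-2}$-net with at most $H^{12d}$ points. A union bound shows that, with probability at least $0.99$, every variable on these nets is at most $6\sqrt{d\log H}$ times its standard deviation in absolute value. Since $\log H\le Ck$, we obtain

$$\max\{\|\zeta\|,\|D\zeta\|\}\le C\tau k^2+\frac1H=\frac{C}{C_1}+\frac1H,\qquad\max\{\|\nabla W_\delta\|,\|\nabla^2W_\delta\|\}\le d^C2^{-k}+\frac1H$$

everywhere. For large $C_1$, these bounds give (3) for $\delta\le100d/\mu$. For larger $\delta$, (F1) and the bounds on $W$ and $\nabla W$ show that both norms are at most $d/\delta\le\mu/100$. ∎

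**Proposition A.3.** *Suppose that $\|\theta\|\le1000$ and (3) holds. Then $F$ is $\mu$-nice on every compact convex set containing $p_\theta$, and all its smoothed minimizers are unique. Moreover, $\|\nabla F(p)\|\le3+2\mu\|p\|$, and*

$$F(p)>F(p_\theta)+\tfrac12\quad\text{whenever }\|x-\theta\|>50.\tag{5}$$

*Proof:* Write

$$Q(p)=\mu\|p-p_\theta\|^2-\mu\|\theta\|^2+R(p),\qquad R(p):=2\mu\langle\theta,x-\varphi(x)\rangle.$$

The function $R$ vanishes for $\|x-\theta\|\le100$, and $\|\nabla^2R\|\le\mu/100$. Thus $Q$ and all $Q_\delta$ are $1.99\mu$-strongly convex. Also $\|\nabla Q_\delta(p_\theta)\|\le\mu\delta/100$, and this gradient is zero for $\delta\le100$.

The function $N$ is $1$-Lipschitz and even about $p_\theta$. It satisfies $N(p_\theta)\le0.01$, and $N(p)\ge1$ for $\|x-\theta\|>50$. Since $Q$ is minimized at $p_\theta$, $W(p_\theta)=0$, and $|W|\le1/4$, we obtain (5). The gradient bound follows from (3) and $\|\nabla Q(p)\|\le2\mu\|p\|+C\mu\le2\mu\|p\|+1$.

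On the cylinder $\|x-\theta\|\le24.9$, we have $R=W=0$ and $N$ is convex. For $\delta\le6$, the function $F_\delta$ is therefore $2\mu$-strongly convex and even about $p_\theta$ on the cylinder

$$\{p:\|x-\theta\|\le24.9-\delta\}\supset B(p_\theta;3\delta).\tag{6}$$

It remains to locate the global minimizer at each scale and to treat $\delta>6$.

*Case 1: $\delta\le1/4$.* On the cylinder (6), the unique minimizer is $p_\theta$. Outside it, we have $N_\delta\ge0.9$, $W_\delta\ge-1/4$, and $Q_\delta\ge Q_\delta(p_\theta)$. On the other hand, $N_\delta(p_\theta)\le0.26$ and $W_\delta(p_\theta)=0$. Hence $p_\theta$ is the unique global minimizer.

*Case 2: $1/4<\delta\le6$.* By (3), $Q_\delta+W_\delta$ is strongly convex on $\mathbb R^d$, and its gradient vanishes at $p_\theta$. The sublevel set $\{N^\circ\le t\}$ equals $\{\|y\|\le t,\ \|x-\theta\|\le25t\}$ for $t<1$, and $\{\|y\|\le t\}$ for $t\ge1$. These sets are convex and symmetric about $p_\theta$. Applying (F2) to each of them and integrating over $t$ shows that $p_\theta$ also minimizes $N_\delta$. Again, $p_\theta$ is the unique global minimizer.

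*Case 3: $\delta>6$.* The function $V:=N^\circ-\|y\|$ is $2$-Lipschitz and vanishes for $\|y\|\ge1$. By (F3), for every $y$,

$$\mathbb P(\|y+\delta v_y\|\le1)\le\Big(\frac{e\,d}{d_y\delta^2}\Big)^{d_y/2}\le2^{-d/3},$$

where $v_y$ is the $y$-block of $v$. The difference $V(p+\delta v)-V(p'+\delta v)$ is thus nonzero with probability at most $2\cdot2^{-d/3}$. From (F1) and (2),

$$\|\nabla V_\delta(p)-\nabla V_\delta(p')\|\le\frac{4d}{\delta}\,2^{-d/3}\|p-p'\|\le\frac{\mu}{100}\|p-p'\|.$$

Since $N_\delta$ is a convex function plus $V_\delta*\mathsf g$, (3) shows that $F_\delta$ is $\mu$-strongly convex on $\mathbb R^d$. By symmetry, $\nabla N_\delta(p_\theta)=0$, so $\|\nabla F_\delta(p_\theta)\|\le\mu\delta/50$. The minimizer $q$ over a convex set containing $p_\theta$ therefore satisfies

$$\mu\|p_\theta-q\|^2\le\langle\nabla F_\delta(p_\theta)-\nabla F_\delta(q),p_\theta-q\rangle\le\langle\nabla F_\delta(p_\theta),p_\theta-q\rangle\le\frac{\mu\delta}{50}\|p_\theta-q\|.$$

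In every case, the minimizer is unique and lies within $\delta/50$ of $p_\theta$, and (A2) holds with $r=3$. The minimizers at scales $\delta$ and $\delta/2$ are at distance at most $3\delta/100$, which gives (A3). ∎

The last proposition bounds the probability of finding the well.

**Proposition A.4.** *Suppose that a randomized learner adaptively takes linear measurements of $\theta$ with independent Gaussian noise. Suppose also that the posterior precision matrix $P$ always satisfies $\operatorname{tr}P\le2n^2/500^2$. If the learner names $T+1$ points along the way, the probability that one of them lies within distance $50$ of $\theta$ is at most $(T+1)4^{-n}$.*

*Proof:* Condition on the learner's random seed. Each choice of measurement is a function of earlier observations, so it contributes no factor depending on $\theta$ to the likelihood. The posterior is therefore Gaussian. By the AM–GM inequality, $\det P\le(2n/500^2)^n$. Bounding the density by its maximum, any ball of radius $50$ has posterior probability at most

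$$\Big(\frac{2\pi e}{n}\Big)^{n/2}50^n\,\frac{\sqrt{\det P}}{(2\pi)^{n/2}}\le\Big(\frac{2e}{100}\Big)^{n/2}\le4^{-n}.$$

A union bound finishes the proof. ∎

### A.3 Proof of Theorem 1

By Chebyshev's inequality, $\mathbb P(\|\theta\|>1000)\le2/(9n)$. The hypotheses of Proposition A.3 thus hold with probability at least $0.9$. On this event, put

$$f(p):=2\epsilon\,F\Big(\frac{Lp}{12\epsilon}\Big).$$

By (1), the rescaled domain contains $p_\theta$. Hence $f$ is nice with modulus $\mu L^2/(72\epsilon)=\sigma$. On $K^+\subset B(0;2D)$, we have $\|\nabla f(p)\|\le L/2+2\sigma\|p\|\le L$, so (A1) holds.

From now on, we work in the coordinates of $F$. By (5), a successful output must satisfy $\|x-\theta\|\le50$. An algorithm that solves Problem 2.1 with $T$ queries therefore produces such a point with overall probability at least $0.45$.

Define $\xi_{j,a}:=2\mu\theta+\zeta_{j,a}$. Since $\sum_a\psi_a=1$, on the open set $\|x-\theta\|>50$ the function $F$ equals

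$$\bar F(p):=\mu\|p\|^2+\big(\max\{\|y\|,1\}*\mathsf g\big)(p)-\frac1J\sum_{j,a}\psi_a(z_j/h)\,\langle\xi_{j,a},\varphi(x)\rangle.$$

Run the algorithm on $F$ and on $\bar F$ with the same seed. The two runs agree up to and including the first query or output with $\|x-\theta\|\le50$. The run on $\bar F$ thus contains such a point with probability at least $0.45$.

By Proposition A.1(ii), the germ of $\bar F$ at a query is determined by at most $2kJ\le2n$ of the vectors $\xi_{j,a}$. Their indices depend only on the query. Reveal these vectors to the algorithm. Each newly revealed vector is a measurement of $2\mu\theta$ with independent $\mathcal N(0,\tau^2I_n)$ noise. After at most $T$ queries,

$$\operatorname{tr}P\le\frac{n^2}{500^2}+2nT\cdot\frac{4\mu^2n}{\tau^2}.$$

Suppose that $T\le\kappa^2/(C_0\log^4(d\kappa))$. For large $C_0$, this implies $T\le\tau^2/(8\cdot500^2\mu^2)$, so Proposition A.4 applies. Since $d\ge C_0\log\kappa$, we also have $(T+1)4^{-n}\le0.1$. This contradicts the lower bound $0.45$. ∎

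### A.4 Proof of Theorem 2

Use the same construction with all $\zeta_{j,a}=0$, so that (3) is trivial. Couple the runs on $F$ and $\bar F$ by giving them the same seed and the same oracle noise. Up to known terms, a noisy value of $\bar F$ is $-2\mu\langle\theta,\varphi(x)\rangle$ plus Gaussian noise with standard deviation $s/(2\epsilon)$. Since $\|\varphi\|\le2\rho$, after at most $T$ queries,

$$\operatorname{tr}P\le\frac{n^2}{500^2}+\frac{64\rho^2\mu^2\epsilon^2T}{s^2}.$$

If $T\le d^2s^2\kappa^2/(C_0\epsilon^2)$, then Proposition A.4 applies. The assumption on $d$ gives $(T+1)4^{-n}\le0.1$, and we reach the same contradiction. ∎

We also verify the two remarks after Theorem 2. First, $|f(0)|\le3\epsilon\le LD$, so $|f|\le3LD$ on $K^+$. Second, condition each noise variable to have absolute value at most $s\sqrt{2\log(100T)}$. This keeps its mean at zero and changes the law of a $T$-query run by at most $0.02$ in total variation, so the contradiction remains.

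## Appendix B. Proofs of Theorems 3 and 4

### B.1 Propositions

**Proposition B.1.** *Under the assumptions of Theorem 3, write $X_\delta=\{p^\star_\delta\}$. If $0<\delta'\le\delta\le D/\bar r$ and $\delta-\delta'\le\sigma\bar r^2\delta^2/(300L)$, then $\|p^\star_{\delta'}-p^\star_\delta\|<\bar r\delta/8$.*

*Proof:* By (A1), $|f_t-f_{t'}|\le L|t-t'|$ on $K$ for $t,t'\in[0,D/\bar r]$. Compactness of $K$ and uniqueness then imply that $t\mapsto p^\star_t$ is continuous. For $t\in[\delta',\delta]$, optimality of $p^\star_t$ gives

$$f_\delta(p^\star_t)-f_\delta(p^\star_\delta)\le2L(\delta-t)\le\sigma\bar r^2\delta^2/150.$$

By (A2), every point of $K$ at distance exactly $\bar r\delta/8$ from $p^\star_\delta$ has $f_\delta$-value at least $f_\delta(p^\star_\delta)+\sigma\bar r^2\delta^2/128$. The continuous path starts at $p^\star_\delta$ and cannot reach this sphere. ∎

**Proposition B.2.** *Under (A2), distinct points of $X_\delta$ are more than $2r\delta$ apart.*

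*Proof:* Otherwise, each half of the segment joining them lies in a ball on which $f_\delta$ is strongly convex. By (F1), the derivative of $f_\delta$ along the segment is continuous. It is strictly increasing on both halves, and hence on the whole segment. The midpoint, which lies in $K$, then has a smaller value than the endpoints. This is a contradiction. ∎

### B.2 Proof of Theorem 3

Since $\Delta_0=D$, the function $f_{\delta_0}$ is $\sigma$-strongly convex on $K$. Its gradient has norm at most $L$ there, so $\sigma D\le2L$. It follows that $\delta_{m+1}\ge0.99\,\delta_m$ and $\delta_M\ge\epsilon/(4L)$.

Write $p^\star_m$ for the minimizer at scale $\delta_m$. We show by induction that

$$p^\star_m\in K_m\subset B(p^\star_m;\Delta_m),\tag{7}$$

except with probability $\gamma/(M+1)$ per stage. This is clear for $m=0$.

Suppose that (7) holds. Then $f_{\delta_m}$ is $\sigma$-strongly convex on $K_m$. The vector $g_t:=G(q_t+\delta_mu_t)$ has norm at most $L$ and conditional mean $\nabla f_{\delta_m}(q_t)$. Expanding $\|q_{t+1}-p^\star_m\|^2$, using nonexpansiveness of the projection, and summing over $t$ gives

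$$\sum_{t<T_m}\langle g_t,q_t-p^\star_m\rangle\le\frac{\Delta_m^2}{2\eta_m}+\frac{\eta_mL^2T_m}{2}=L\Delta_m\sqrt{T_m}.$$

The martingale differences $\langle\nabla f_{\delta_m}(q_t)-g_t,q_t-p^\star_m\rangle$ are bounded by $2L\Delta_m$ in absolute value. By the Azuma–Hoeffding inequality, their sum is at most $2L\Delta_m\sqrt{2\lambda T_m}$ with probability at least $1-\gamma/(M+1)$. On this event, convexity yields

$$f_{\delta_m}(p_{m+1})-f_{\delta_m}(p^\star_m)\le4L\Delta_m\sqrt{\lambda/T_m}\le\sigma\Delta_m^2/128.\tag{8}$$

Strong convexity gives $\|p_{m+1}-p^\star_m\|\le\Delta_m/8$. With Proposition B.1, we get $\|p_{m+1}-p^\star_{m+1}\|\le\Delta_m/4\le\Delta_{m+1}/2$. This proves (7) for $m+1$.

With probability at least $1-\gamma$, (8) therefore holds at the last stage. In that case,

$$f(p_{M+1})-\min_Kf\le2L\delta_M+\sigma\Delta_M^2/128\le3L\delta_M\le\epsilon.$$

Finally, $1/\delta_{m+1}-1/\delta_m\ge\sigma\bar r^2/(300L)$, so $M\le1200\kappa/\bar r^2$. Each stage uses at most $1+2^{22}\lambda\kappa^2/\bar r^2$ queries. Since $\kappa\ge L/(\sigma D)\ge1/2$, the stated bound follows. ∎

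### B.3 Proof of Theorem 4

*Proof of (i):* Under (A3′) with $c\le2r$, the set $X_\delta$ has diameter at most $2r\delta$. It is a singleton by Proposition B.2.

Under (A3) with $c\le r$, the same diameter bound holds whenever $X_{\delta/2}$ is a singleton. Uniqueness thus passes from $\delta/2$ to $\delta$, and hence from all small scales to all scales. Theorem 3 applies in both cases.

*Proof of (ii):* We hide a second well in a random direction. The well is present only when the smoothing radius is below approximately $1$.

*Step 1: Construction.* Fix $\beta\in(r,c/2)$, and choose $\nu>0$ so small that

$$r(1+3\nu)+3\nu\le\beta,\quad 2c\nu<(\beta-\nu)^2,\quad\frac\nu c\le\frac12,\quad\Big[c-\nu-\frac\nu c,\ c+\frac\nu c\Big]\subset[\beta+\nu,3c].\tag{9}$$

Choose two smooth functions on $\mathbb R$ as follows.

- The function $\vartheta$ satisfies $0\le\vartheta'\le1$. It is zero on $(-\infty,\beta-\nu]$, equals $t-\beta$ on $[\beta+\nu,3c]$, is concave on $[\beta+\nu,\infty)$, and is constant on $[4c,\infty)$.
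- The function $\alpha$ takes values in $[0,2c]$. It equals $2c$ on $(-\infty,(1+\nu)^2]$ and $0$ on $[(1+2\nu)^2,\infty)$.

Write $p=(x,y)$ with $x\in\mathbb R^n$, $y\in\mathbb R^{d-n}$, and now $n:=\lfloor d/2\rfloor$. Let $S(y):=\frac{d}{d-n}\|y\|^2$. For a unit vector $w\in\mathbb R^n$, set

$$f(x,y):=\|x\|^2+\Lambda\|y\|^2-\alpha(S(y))\,\vartheta(\langle w,x\rangle),\qquad K:=B(0;c).$$

The Hessian of the last term has norm at most a constant $A$ that is independent of $d$ and $w$. Take $\Lambda:=A^2+A+1$. Since $\nabla f(0)=0$, (A1) holds with $L$ depending only on $(r,c)$. Define

$$\mathcal B:=\{(x,y):|\langle w,x\rangle-\beta|\le\nu,\ S(y)\le(1+2\nu)^2\}.$$

Outside $\mathcal B$, we have $\nabla^2_{xx}f\succeq2I$. For $e=(e_x,e_y)$, it follows that

$$e^\top\nabla^2f\,e\ge2\|e_x\|^2-2A\|e_x\|\|e_y\|+(2\Lambda-A)\|e_y\|^2\ge\tfrac32\|e\|^2\quad\text{outside }\mathcal B.\tag{10}$$

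On $\mathcal B$, we have $\nabla^2f\succeq-AI$.

*Step 2: Location of the minimizers.* Write $u=(u_x,u_y)$, $U:=\langle w,u_x\rangle$, and $Y:=S(u_y)$. Then $\mathbb E[U^2]\le1/d$, $Y\le2$, and $Y\to1$ in probability as $d\to\infty$.

The function $f_\delta$ is coercive, and it is even and strictly convex in $y$. The component of $x$ orthogonal to $w$ enters only through its squared norm. Every unconstrained minimizer therefore has the form $(tw,0)$, where $t$ minimizes

$$\Psi_\delta(t):=t^2-\mathbb E[\alpha(\delta^2Y)\,\vartheta(t+\delta U)].$$

Since $0\le\alpha\vartheta'\le2c$, the equation $\Psi_\delta'(t)=0$ forces $t\in[0,c]$. These minimizers lie in $K$ and hence form $X_\delta$.

For $a\in[0,2c]$, consider $\Gamma_a(t):=t^2-a\vartheta(t)$ on $[0,c]$. By (9), $\Gamma_a>0=\Gamma_a(0)$ on $(0,\beta+\nu]$. A nonzero minimizer must therefore lie in $[\beta+\nu,c]$ and satisfy $t^2-a(t-\beta)\le0$. This forces $a\ge4\beta$, and then $t=a/2\ge2\beta$. For $a=2c$, the unique minimizer is $t=c$, because $\Gamma_{2c}(c)=-c(c-2\beta)<0$.

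For $\delta\le1+3\nu$ and $a:=\mathbb E[\alpha(\delta^2Y)]$, we have $|\Psi_\delta-\Gamma_a|\le2c(1+3\nu)/\sqrt d$. In addition, $a\to2c$ uniformly over $\delta\le1$. For all large $d$, every minimizer $t$ of $\Psi_\delta$ thus satisfies

$$t\le\nu\ \text{ or }\ t\ge2\beta-\nu\quad\text{if }\delta\le1+3\nu,\qquad\qquad t\ge c-\nu\quad\text{if }\delta\le1.\tag{11}$$

Indeed, a sequence of violations with $d\to\infty$ would have a subsequence along which $(a,t)$ converges. The limit would be a minimizer of $\Gamma_a$ of a kind just excluded.

*Step 3: Strong convexity.* By (10), (A2) holds with $\sigma=1$ for large $d$ if $\mathbb P(p+\delta u\in\mathcal B)\to0$ uniformly over all $\delta$ and all $p$ within $r\delta$ of $X_\delta$.

If $\delta\le1+3\nu$, then (9) and (11) give $|\langle w,x\rangle-\beta|\ge2\nu$. The probability is then at most $\mathbb P((1+3\nu)|U|\ge\nu)$, which tends to zero.

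If $\delta>1+3\nu$, then (F2) bounds the probability by

$$\mathbb P\big(S(y+\delta u_y)\le(1+2\nu)^2\big)\le\mathbb P\big((1+3\nu)^2Y\le(1+2\nu)^2\big),$$

which also tends to zero.

*Step 4: Centering.* If $\delta\ge1$, then (A3′) holds because all minimizers lie on a segment of length $c$. If $\nu/c\le\delta<1$, then (11) shows that minimizers at scales at most $\delta$ are within $\nu\le c\delta$ of one another.

If $\delta<\nu/c$, then (9) and $Y\le2$ give $\Psi_\delta(t)=t^2-2c(t-\beta)$ on $[c-\nu,c]$. By (11), $X_\delta=\{(cw,0)\}$. This proves (A3′) and uniqueness at small scales.

*Step 5: Query bound.* On the open half-space $\langle w,x\rangle<\beta-\nu$, the function $f$ equals $\bar f:=\|x\|^2+\Lambda\|y\|^2\ge0$. Meanwhile, $f(cw,0)=-c(c-2\beta)$. With $\epsilon:=c(c-2\beta)/2$, this half-space contains no $\epsilon$-minimizer.

Draw $w$ uniformly from the unit sphere, and run a $T$-query algorithm on $\bar f$. Its queries and its output are independent of $w$ and have norm at most $\rho_0:=c+2c/\bar r$. By the standard spherical cap bound, each of them leaves the half-space with probability at most $\exp(-n(\beta-\nu)^2/(2\rho_0^2))$. If none does, the run on $f$ is identical and fails. Success with probability $1/2$ therefore requires

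$$T+1\ge\frac12\exp\Big(\frac{n(\beta-\nu)^2}{2\rho_0^2}\Big),$$

which proves (ii). ∎

## Appendix C. Limitations

**Lower bounds.** Theorems 1 and 2 require at least logarithmic dimension and do not determine the rate in a fixed dimension. Theorem 1 loses a factor $\log^4(d\kappa)$, and we have not optimized the constants. The hard functions are $C^\infty$, but their higher derivatives grow as $\epsilon\to0$. The definition of $\sigma$-niceness permits this, and faster rates may be possible under additional uniform smoothness bounds.

**Relaxed centering.** The hard functions of Theorem 1 have unique smoothed minimizers. For fixed $r\le3$ and in the dimensions covered by that theorem, the complexity of the class in Theorem 3 thus lies between $\tilde\Omega(\kappa^2)$ and $\tilde O(\kappa^3)$. We do not close this gap. The threshold in Theorem 4 is exact for (A3′). For (A3), it is determined only within a factor of two, and the positive result assumes uniqueness at small scales.
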